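\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\bB}{\mathbf B}
\newcommand{\bA}{\mathbf A}
\newcommand{\bR}{\mathbf R}
\newcommand{\bI}{\mathbf I}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bs}{\mathbf s}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\gE}{\gamma_{\mathrm E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Strict MML Probabilistic Principal Component Analysis in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strict minimum message length (SMML) is the exact form of minimum message length inference. It is intractable in general and is normally replaced by the MML87 approximation. This paper solves SMML asymptotically for probabilistic principal component analysis when the dimension is proportional to the sample size. Under a fixed prior on the spectrum, SMML detects a signal exactly at the Baik--Ben Arous--P\'ech\'e threshold, estimates every supercritical eigenvalue consistently, and does not use the sample eigenvectors. MML87 differs in all three respects. For supercritical signals we determine the expected SMML codelength to within $o(1)$ nats and the limiting distribution of the estimates. The Stein-optimal and entropy-optimal eigenvalue shrinkers both arise exactly from Rayleigh quotients of the SMML estimate and its inverse.
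\end{abstract}

\section{Introduction}

Probabilistic principal component analysis (PCA)~\cite{TB} describes $N$ independent observations in $\mathbb R^K$ by
\begin{equation}\label{eq:model}
\mathbf x_n\sim\mathcal N(\mathbf 0,\Sig),\qquad
\Sig=\tau\Bigl(\bI_K+\sum_{j=1}^{\bar J}\rho_j\br_j\br_j'\Bigr).
\end{equation}
Here $\tau$ is the residual variance, the $\br_j$ are orthonormal signal directions, and the $\rho_j\ge0$ are signal-to-noise ratios. The latent dimension is the number of nonzero ratios. When $K/N\to\gamma$, component $j$ produces an outlying sample eigenvalue precisely when $\rho_j>\sqrt\gamma$, the Baik--Ben Arous--P\'ech\'e (BBP) threshold~\cite{BBP,BS,Paul}. We call such a component \emph{supercritical}.

The minimum message length (MML) principle estimates a parameter by the first part of the shortest two-part description of the data. Its defining form is strict MML~\cite{WB,Wallace}, which optimises over all two-part codes. That optimisation is NP-hard in general~\cite{FW}, so applications use the MML87 approximation~\cite{WF}. Makalic and Schmidt~\cite{MS} derived the MML87 estimator for probabilistic PCA and analysed it in the proportional regime. It keeps the sample eigenvectors. It divides strong eigenvalues by about $1+\gamma$, which is nearly optimal for Stein loss. It retains a component only well above the BBP threshold: for $\gamma=1/2$ it needs $\rho_j>1.98$ rather than $0.71$. They name this conservatism as the main limitation of the method.

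In this regime the number of parameters is of order $N$, and the local quadratic argument behind MML87 does not apply. It is therefore unclear which of these findings belong to the MML principle and which come from the approximation. Existing theory does not decide the question. The geometry of SMML cells in exponential families is described in~\cite{Dowty}, and consistency and high-rate codelength expansions for regular models of fixed dimension are given in~\cite{MSa,MSb}. For a growing number of parameters, Brand~\cite{Brand} proved inconsistency in the Neyman--Scott problem under an improper prior. Wallace argued heuristically that an SMML estimate resembles a posterior draw, a ``false oracle''~\cite{Oracle}. He also proposed that with $P$ parameters the SMML code is longer than the Bayes mixture code by about
\begin{equation}\label{eq:wallace}
\tfrac12\log(\pi P)-\gE ,
\end{equation}
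where $\gE$ is Euler's constant~\cite{Wallace}. To our knowledge, the limiting law of an SMML estimator has not been found in any model whose dimension is proportional to the sample size.

This paper makes three contributions, for a fixed prior on $(\tau,\bm\rho)$ and uniformly distributed directions.
\begin{itemize}
\item We find the limit of the SMML estimate (Theorem~\ref{thm:first}). If no component is supercritical, the estimate is asymptotically spherical. Every supercritical ratio is estimated consistently, and the fitted direction makes a nonzero limiting angle with the sample eigenvector. Both optimal shrinkers of~\cite{DGJ} are recovered exactly (Corollary~\ref{cor:shrink}).
\item For supercritical signals we find the SMML codelength, including its constant term and its Gumbel fluctuations (Theorem~\ref{thm:length}). Formula~\eqref{eq:wallace} holds once $P$ is replaced by an explicit, strictly larger effective dimension.
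\item In the same setting, SMML recovers the latent dimension, and its estimates of $\tau$ and $\bm\rho$ have centred normal limits (Theorem~\ref{thm:clt}). The limiting covariance falls short of that of a posterior draw by an explicit rank-one matrix.
\end{itemize}

Section~\ref{sec:setup} defines the prior and the SMML code. Section~\ref{sec:first} gives the threshold and the limits of the estimates, and Section~\ref{sec:second} gives the codelength and the asymptotic distribution. Section~\ref{sec:disc} discusses scope and open questions. Appendix~\ref{app:lik} studies the likelihood, Appendix~\ref{app:codes} proves matching bounds for two-part codes, and Appendix~\ref{app:proofs} proves the theorems.

\section{Strict minimum message length analysis of the PCA model}\label{sec:setup}

Throughout, $\bar J$ is fixed, $K\le N$ and $K/N\to\gamma\in(0,1]$. The data matrix is $\X\in\mathbb R^{N\times K}$. The matrix $\bS=\X'\X/N$ has decreasing eigenvalues $\bs=(s_1,\ldots,s_K)$ and eigenvectors $\bu_1,\ldots,\bu_K$. The mean is known. An unknown mean can be removed by passing to $N-1$ orthonormal contrasts, and the results then describe the code for those contrasts.

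\subsection{Prior specification}
Write $\theta=(a,\bR)$, where $\bR=[\br_1,\ldots,\br_{\bar J}]$ and the \emph{spectrum} $a=(\tau,\bm\rho)$ lies in
\[
\mathcal A=\{\tau_-\le\tau\le\tau_+,\ \ \bar\rho\ge\rho_1\ge\cdots\ge\rho_{\bar J}\ge0\},
\]
with fixed $0<\tau_-<\tau_+$ and $\sqrt\gamma<\bar\rho<\infty$. Set $\rho_{\bar J+1}=0$.

Under the prior $\pi$, the frame $\bR$ is uniform on the Stiefel manifold and independent of $a$. The law $w$ of $a$ does not depend on $N$. It is an arbitrary mixture over latent dimensions $J\in\{0,\ldots,\bar J\}$ such that, given $J$, the vector $(\tau,\rho_1,\ldots,\rho_J)$ has a Lebesgue density. With $p_\theta$ the density of $\X$, put
\[
\bar p_a(\X)=\int p_{(a,\bR)}(\X)\,d\bR,\qquad m(\X)=\int\bar p_a(\X)\,w(da).
\]
The symbols $\Pp,\E$ refer to the joint law of $(\theta,\X)$, and $\Pp_\theta,\E_\theta$ to a fixed parameter. Limits in the main text are under $\Pp$.

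\subsection{Strict MML codelength}
A \emph{two-part code} $\mathcal C$ is a countable family of assertions $\theta_i=(a_i,\bR_i)$, $a_i\in\mathcal A$, with weights $q_i>0$ and $\sum_iq_i\le1$. Its message length and its expected excess over the Bayes mixture code are
\[
I(\X)=\min_i\{-\log q_i-\log p_{\theta_i}(\X)\},\qquad
\Delta(\mathcal C)=\E\{I(\X)+\log m(\X)\}.
\]
The estimate $\widehat\theta$ is the assertion attaining the minimum, and $\widehat\Sig$ is its covariance matrix. Let $\Delta_N=\inf_{\mathcal C}\Delta(\mathcal C)$.

We call a sequence of codes \emph{SMML} if $\Delta(\mathcal C_N)-\Delta_N\to0$. This includes every sequence of exact minimisers. All results below hold for every SMML sequence, with no assumption on the size or shape of its cells.

\subsection{Limiting quantities}
For $\rho>\sqrt\gamma$ put $\kappa(\rho)=1-\gamma/\rho^2$ and
\begin{equation}\label{eq:defs}
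\bar s(\rho)=(1+\rho)\Bigl(1+\frac\gamma\rho\Bigr),\qquad
c^2(\rho)=\frac{\kappa(\rho)}{1+\gamma/\rho},\qquad
v(\rho)=\frac\gamma2\Bigl\{1+\gamma\kappa(\rho)\Bigl(\frac{1+\rho}{\rho+\gamma}\Bigr)^2\Bigr\}.
\end{equation}
For $\rho\le\sqrt\gamma$ put $\bar s(\rho)=(1+\sqrt\gamma)^2$, $c^2(\rho)=0$ and $v(\rho)=\rho^2/2$. These three functions are continuous. The first two are the limiting sample eigenvalue and squared eigenvector cosine~\cite{BS,Paul}. Finally, let
\[
V(a)=\sum_{j=1}^{\bar J}v(\rho_j),\qquad J_+=J_+(a)=\#\{j:\rho_j>\sqrt\gamma\}.
\]

\section{Proportional regime: threshold, eigenvalues and directions}\label{sec:first}

\begin{theorem}\label{thm:first}
For every SMML sequence, the following hold, with convergence in probability.
\begin{enumerate}
\item[(i)] $\widehat\tau-\tau\to0$ and $\max(\widehat\rho_j,\sqrt\gamma)-\max(\rho_j,\sqrt\gamma)\to0$ for every $j$. In particular, every supercritical ratio is estimated consistently.
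\item[(ii)] For all $j,k\le\bar J$,
\[
\max_{l\le K}\bigl|(\widehat\br_j'\bu_l)^2-\delta_{jl}c^2(\rho_j)\bigr|\to0,\qquad
(\widehat\br_j'\br_k)^2-\delta_{jk}c^4(\rho_j)\to0 .
\]
\item[(iii)] $\widehat\rho_1\mathbf 1\{J_+=0\}\to0$.
\item[(iv)] $\Delta_N=\frac12\{\Pp(J_+\ge1)+o(1)\}\log N$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
A random code has excess $O(\log N)$. This forces the data to be typical for the asserted parameter, which gives (i) and (ii). Asserting any component of nonvanishing strength costs $\frac12\log N-O(1)$ nats, because its log-likelihood fluctuates on the scale $\sqrt N$. Below the BBP threshold, spherical assertions avoid that cost. This gives (iii) and (iv). The full proof is in Appendix~\ref{app:proofs}.
\end{proof}

The limit of $\widehat\rho_1$ is thus $\rho_1\mathbf 1\{\rho_1>\sqrt\gamma\}$, which jumps from $0$ to $\sqrt\gamma$ at the threshold. No method detects weaker signals consistently~\cite{OMH}. By (ii), the fitted direction lies exactly as far from the sample eigenvector as the true direction does.

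SMML does not shrink its eigenvalues below the population values, but optimal shrinkage is still present in the estimate. Among estimators that keep the sample eigenvectors, the optimal fitted eigenvalues for entropy and Stein loss are, in units of $\tau$~\cite{DGJ},
\[
\eta_{\mathrm{Ent}}(\rho)=1+\rho c^2(\rho),\qquad
\eta_{\mathrm{St}}(\rho)=\Bigl\{1-\frac{\rho}{1+\rho}c^2(\rho)\Bigr\}^{-1}.
\]

\begin{corollary}\label{cor:shrink}
For every $j\le\bar J$, in probability,
\[
\bu_j'\widehat\Sig\bu_j-\tau\eta_{\mathrm{Ent}}(\rho_j)\to0,\qquad
(\bu_j'\widehat\Sig^{-1}\bu_j)^{-1}-\tau\eta_{\mathrm{St}}(\rho_j)\to0 .
\]
\end{corollary}
\begin{proof}
Expand both quadratic forms in the $\widehat\br_k$ and apply Theorem~\ref{thm:first}(i) and (ii).
\end{proof}

The contrast with MML87 does not come from our use of a different prior from~\cite{MS}. With a fixed smooth prior and $\tau=1$, the Fisher determinant in~\cite{MS} shows that the order-$N$ part of the MML87 codelength for a ratio $x$ is
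\[
\tfrac N2\{(1-\gamma)\log(1+x)+s_j/(1+x)+2\gamma\log x\}.
\]
Its stationary points solve $(1+\gamma)x^2+(1+3\gamma-s_j)x+2\gamma=0$. Positive roots require $s_j\ge(\sqrt{1+\gamma}+\sqrt{2\gamma})^2$, and the larger root is again about $s_j/(1+\gamma)$ for strong signals.

\section{Codelength and asymptotic distribution}\label{sec:second}

Call $J\in\{1,\ldots,\bar J\}$ \emph{resolved} if
\[
w(J_+=J)>0\qquad\text{and}\qquad w(J_+=J,\ \rho_{J+1}>0)=0 .
\]
The second condition is automatic for $J=\bar J$, which covers a known latent dimension under any of our priors. It holds for every $J$ if the prior allows only supercritical components. Assertions may always use any spectrum in $\mathcal A$.

Let $\mathsf G$ be a standard Gumbel variable, so that $\Pp(\mathsf G\le u)=\exp(-e^{-u})$ and $\E\mathsf G=\gE$.

\begin{theorem}\label{thm:length}
Let $J$ be resolved. For every SMML sequence, conditionally on $J_+=J$,
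\[
I(\X)+\log m(\X)-\tfrac12\log\{2\pi NV(a)\}\ \Rightarrow\ -\mathsf G .
\]
If, $w$-almost surely, every nonzero ratio is supercritical and $\rho_1\ge\rho_{\min}$ for a constant $\rho_{\min}>\sqrt\gamma$, then
\begin{equation}\label{eq:exact}
\Delta_N=\tfrac12\,\E\log\{2\pi NV(a)\}-\gE+o(1).
\end{equation}
\end{theorem}

\begin{proof}[Proof (sketch)]
The log-likelihood ratio of an assertion against its rotational average obeys a local limit theorem with variance $NV$. A Poisson codebook therefore attains the stated length. For the converse, rotate the data by a small random angle. This preserves their law, and the events that individual assertions give a short message become approximately rare Gaussian half-spaces. Such half-spaces cannot cover asymptotically more probability than independent events do. The full proof is in Appendix~\ref{app:proofs}.
\end{proof}

Equation~\eqref{eq:exact} is Wallace's formula~\eqref{eq:wallace} with $P\sim JK$ replaced by $2NV(a)$. Each component counts as $K$ parameters at the threshold and as $(1+\gamma)K$ parameters when it is strong. For $\gamma=1/2$ and $\bm\rho=(8,4)$, the effective dimension is $3.15K$ rather than $2K$.

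For the distribution of the estimates, define
\[
\bm\Omega=\operatorname{diag}\Bigl\{\frac{2(1+\rho_j)^2}{\kappa(\rho_j)}\Bigr\}_{j\le J},\qquad
\mathbf h=(h_1,\ldots,h_J)',\qquad h_j=\frac{\gamma(1+\rho_j)^2}{\rho_j+\gamma}.
\]

\begin{theorem}\label{thm:clt}
Let $J$ be resolved. For every SMML sequence, conditionally on $J_+=J$, we have $\widehat\rho_j\to0$ in probability for all $j>J$. Moreover,
\[
\bigl(a,\ N(\widehat\tau/\tau-1),\ \sqrt N(\widehat\rho_j-\rho_j)_{j\le J}\bigr)\ \Rightarrow\ (a,Z_0,\mathbf Z),
\]
where, given $a$, the limits $Z_0$ and $\mathbf Z$ are independent with
\[
Z_0\sim\mathcal N(0,4/\gamma),\qquad
\mathbf Z\sim\mathcal N_J\bigl(\mathbf 0,\ 2\bm\Omega-\mathbf h\mathbf h'/V(a)\bigr).
\]
\end{theorem}

\begin{proof}[Proof (sketch)]
The converse for Theorem~\ref{thm:length} survives the addition of a bounded reward to the log-weight of each assertion. An SMML code attains that converse, so small rewards identify the law of the selected assertion. A surplus component would increase $V$ and is excluded. The sample eigenvalues look like a sample from $\widehat\theta$, conditioned on the log-likelihood ratio taking its mean value. This conditioning produces the rank-one term. The full proof is in Appendix~\ref{app:proofs}.
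\end{proof}

Hence, for any fixed $\delta\in(0,\sqrt\gamma]$, exactly $J$ fitted ratios exceed $\delta$ with probability tending to one. Some cutoff is needed, since infinitesimal components can be added to any assertion at negligible cost.

Both limits are centred at the truth. By contrast, the maximum likelihood and MML87 estimates of $\tau$ have limiting variance $2/\gamma$ but nonzero centring~\cite{MS}. A posterior draw has variance $4/\gamma$ for $\tau$ and covariance $2\bm\Omega$ for $\bm\rho$, by Lemma~\ref{lem:post}. The false-oracle description is therefore exact for the limit law of $\widehat\tau$, but not for that of $\widehat{\bm\rho}$.

\begin{corollary}\label{cor:loss}
In the setting of Theorem~\ref{thm:clt}, the Stein loss $\tr(\Sig^{-1}\widehat\Sig)-K-\log\det(\Sig^{-1}\widehat\Sig)$ and the entropy loss, obtained by exchanging the two matrices, both equal
\[
\sum_{j\le J}\frac{\rho_j^2\{1-c^4(\rho_j)\}}{1+\rho_j}+o_p(1).
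\]
\end{corollary}
\begin{proof}
Put $t=\widehat\tau/\tau=1+O_p(N^{-1})$ and $b_j=\rho_j/(1+\rho_j)$. The Stein loss is
\[
K(t-1-\log t)+t\Bigl\{\sum_j(\widehat\rho_j-b_j)-\sum_{j,k}\widehat\rho_jb_k(\widehat\br_j'\br_k)^2\Bigr\}-\sum_j\log\frac{1+\widehat\rho_j}{1+\rho_j}.
\]
Apply Theorems~\ref{thm:first} and~\ref{thm:clt} and use $\rho_j-b_j=\rho_jb_j$. The entropy loss is treated symmetrically.
\end{proof}

As the signal strengthens, the Stein loss per component tends to $2\gamma$ for SMML, against $\gamma$ for maximum likelihood and $\log(1+\gamma)$ for MML87. The near-optimal Stein loss found in~\cite{MS} is thus an advantage of the approximation over the estimator it approximates.

\section{Discussion}\label{sec:disc}

In the proportional regime, strict MML and MML87 have different thresholds, eigenvalues and eigenvectors. The conservative threshold of MML87 is not a consequence of the MML principle, which reaches the detection limit. SMML asserts a covariance matrix from which the data could plausibly have been drawn. Such a matrix has a larger loss than a shrinkage estimate, although Corollary~\ref{cor:shrink} recovers the optimal shrinkage from it.

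The results have three limitations. First, they are averaged over the prior. Some averaging is unavoidable for our class of codes, which may be changed on any set of vanishing prior probability. Second, they do not cover the matrix-variate Cauchy prior of~\cite{MS}, which depends on $K$ and gives bounded ratios exponentially small probability. Third, suppose the prior allows subcritical components alongside supercritical ones. Theorem~\ref{thm:first} then bounds the remaining fitted ratios by $\sqrt\gamma+o_p(1)$, but we have not determined their law or the constant term of the codelength. These cases, and joint coding of an unknown mean, remain open.

\appendices

\section{The likelihood given the sample spectrum}\label{app:lik}

Positive constants $c,C,C_0$ do not depend on $N$, $\theta$ or the code, and bounds hold for large $N$. We use Gaussian concentration, the Gaussian Poincar\'e inequality and the Hanson--Wright inequality~\cite{BLM,Vershynin}. Uniformly in $\theta$, $s_1$ has bounded moments and $\Pp_\theta(s_1>C_0)\le e^{-cN}$. In proofs under $\Pp_\theta$ we scale to $\tau=1$.

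Put $b_j=\rho_j/(1+\rho_j)$, $\bB=\sum_jb_j\br_j\br_j'$ and $H=N\tr(\bB\bS)/(2\tau)$. Then $\log p_\theta-H$ depends only on $(a,\bs)$. Under $\Pp_\theta$ and given $\bs$, the matrix $\bS$ therefore has density proportional to $e^H$ relative to the uniform law on its orbit under orthogonal conjugation. Under $\Pp$ and given $(a,\bs)$, it is uniform on that orbit.

Let $a^\circ=(\tau,(\max(\rho_j,\sqrt\gamma))_j)$. Call $a$ \emph{simple} if its supercritical ratios are distinct; this holds $w$-almost surely.

\subsection{Typical data}
Let $\mu_\rho$ be the law with Stieltjes transform
\begin{equation}\label{eq:mu}
\int\frac{\mu_\rho(dx)}{z-x}=\frac{y}{(y+\gamma)(y-\rho)},\qquad z=(1+y)(1+\gamma/y),\quad|y|>\sqrt\gamma .
\end{equation}
With $d_{\mathrm L}$ the L\'evy distance, define
\[
D(\theta,\X)=\Bigl|\frac{\tr\bS}{K\tau}-1\Bigr|+\sum_{j\le\bar J+1}\Bigl|\frac{s_j}\tau-\bar s(\rho_j)\Bigr|
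+\sum_{j\le\bar J}d_{\mathrm L}\Bigl(\sum_l(\br_j'\bu_l)^2\delta_{s_l/\tau},\ \mu_{\rho_j}\Bigr).
\]

\begin{lem}\label{lem:typ}
(a) For each $\delta>0$, $\sup_\theta\Pp_\theta(D>\delta)\le e^{-c_\delta N}$.

(b) For deterministic sequences with $D(\theta_N,\X_N)\to0$ and $a_N^\circ\to a^\circ$, where $a=(\tau,\bm\rho)$ is simple, the directions of $\theta_N$ satisfy $\max_{j,l}|(\br_j'\bu_l)^2-\delta_{jl}c^2(\rho_j)|\to0$.
\end{lem}

\begin{proof}
(a) For fixed $a$, Baik and Silverstein~\cite{BS} show that $s_j\to\bar s(\rho_j)$ for $j\le\bar J+1$. In the population eigenbasis write $\X=[\X_1,\X_2]$, where $\X_1$ has $\bar J$ columns. For nonreal $z$, the Schur complement formula gives
\[
\bR'(z-\bS)^{-1}\bR=z^{-1}\{\bI-N^{-1}\X_1'(z-\X_2\X_2'/N)^{-1}\X_1\}^{-1}.
\]
By the Marchenko--Pastur law, $N^{-1}\tr(z-\X_2\X_2'/N)^{-1}\to1/(1+y)$. Since $\X_1$ is independent of $\X_2$, the diagonal entries converge to~\eqref{eq:mu}. Hence $D\to0$ in probability.

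Write $\X=\mathbf G\Sig^{1/2}$ with $\mathbf G$ standard Gaussian. On $\{\|\mathbf G\|\le3\sqrt N\}$, the matrix $\bS$ is uniformly Lipschitz in $a$ in operator norm, so the convergence is uniform on $\mathcal A$. The quantities $\sqrt{s_j}$, $(\tr\bS/K)^{1/2}$ and $\br_j'f(\bS)\br_j$, for $f\in C_c^\infty$, are $O(N^{-1/2})$-Lipschitz in $\mathbf G$. Finitely many $f$ control $d_{\mathrm L}$ to a given accuracy. Gaussian concentration gives (a).

(b) Pass to a subsequence on which $a_N$ converges. By~\eqref{eq:mu}, $\mu_\rho$ has an atom of mass $c^2(\rho)$ at $\bar s(\rho)$ when $\rho>\sqrt\gamma$. The rest of $\mu_\rho$ lies in $[0,(1+\sqrt\gamma)^2]$ and has no atoms, since the transform has at most inverse square-root singularities there. The first $J_+$ eigenvalues tend to distinct points above this interval, and all others lie within $o(1)$ of the interval. The claim follows from weak convergence.
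\end{proof}

\subsection{Fluctuations}
Let $\iota_\theta=\log(p_\theta/\bar p_a)$, $\bar\iota(a)=\E_\theta\iota_\theta$ and $Y=Y_\theta=\{\iota_\theta-\bar\iota(a)\}/\sqrt N$. Define
\[
e_j=\sqrt N\Bigl(\frac{\br_j'\bS\br_j}\tau-1-\rho_j\Bigr),\qquad
\zeta=\frac{\tr\bS}\tau-K-\sum_j\rho_j,
\]
and, for supercritical components,
\[
\xi_j=\sqrt N\Bigl\{\frac{s_j}\tau-(1+\rho_j)\Bigl(1+\frac K{N\rho_j}\Bigr)\Bigr\},\qquad \chi_j=e_j-\xi_j .
\]

\begin{lem}\label{lem:clt}
We have $\sup_\theta\E_\theta Y^2\le C$. Let $a_N\to a$ with $a$ simple, and put $J=J_+(a)$. Under $\Pp_{\theta_N}$:

(a) The variables $(\xi_j)_{j\le J}$, $(\chi_j)_{j\le J}$, $(e_j)_{j>J}$ and $\zeta$ converge jointly to independent centred normals. Their variances are $2(1+\rho_j)^2\kappa(\rho_j)$, $2\gamma/b_j^2$, $2(1+\rho_j)^2$ and $2\gamma$, respectively. Also,
\[
\E_{\theta_N}\bigl[e^{\mathrm i\sum_{j\le J}t_j\chi_j}\mid\bs\bigr]\to e^{-\gamma\sum_{j\le J}t_j^2/b_j^2}\quad\text{in }L^1 .
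\]

(b) $Y=\frac12\sum_{j\le J}b_j[\chi_j+\{1-c^2(\rho_j)\}\xi_j]+\frac12\sum_{j>J}b_je_j+o_p(1)$.
\end{lem}

The marginal limit of $\xi_j$ is due to Paul~\cite{Paul}. We need the conditional statement as well, and obtain both by Stein's method.

\begin{proof}
(a) Put $r_{lk}=\bu_l'\br_k$, with random eigenvector signs. Given $\bs$, the frame $(r_{lk})$ has density proportional to $e^H$ on the Stiefel manifold. Fix $j\le J$ and put $T=r_{jj}^2$. For $l\ne j$, let $\partial_l$ generate the rotation with $\partial_lr_{jk}=r_{lk}$ and $\partial_lr_{lk}=-r_{jk}$. Set $\mathcal D=\sum_{l\ne j}r_{jj}r_{lj}\partial_l$.

Since $\sum_{l\ne j}\partial_l(r_{jj}r_{lj})=1-KT$, integration by parts gives, for smooth $\psi$,
\begin{equation}\label{eq:ibp}
\E_\theta[(1-KT)\psi+\mathcal D\psi+\psi\,\mathcal DH\mid\bs]=0 .
\end{equation}
Direct calculation gives $\mathcal D(\br_k'\bS\br_k)=2r_{jj}r_{jk}(s_j\delta_{jk}-\br_j'\bS\br_k)$. For $k=j$ this equals $2T\{K/(Nb_j)-\chi_j/\sqrt N\}$. For $k\ne j$ it is $o(N^{-1/2})$ in $L^1$, because $\br_j'\bS\br_k=O(N^{-1/2})$ in $L^2$ and $r_{jk}\to0$ by Lemma~\ref{lem:typ}. Thus
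\[
\mathcal DH=KT-\sqrt Nb_jT\chi_j+o_{L^1}(\sqrt N).
\]

Taking $\psi=1$ in~\eqref{eq:ibp} gives $\E_\theta(T\chi_j)\to0$. The variance of $\chi_j$ is bounded by the Poincar\'e inequality, and $T\to c^2(\rho_j)>0$. Hence $\chi_j$ is bounded in $L^2$, and so is $\xi_j$.

Now take $\psi=\exp(\mathrm i\sum_{k\le J}t_k\chi_k+\mathrm i\sum_{k>J}t_ke_k)$. Divide~\eqref{eq:ibp} by $\sqrt N$ and replace $T$ by its limit. Uniformly for bounded $\mathbf t$,
\[
\frac{\partial}{\partial t_j}\E_\theta[\psi\mid\bs]=-\frac{2\gamma t_j}{b_j^2}\E_\theta[\psi\mid\bs]+o_{L^1}(1).
\]
Integrating in $t_1,\ldots,t_J$ gives
\begin{equation}\label{eq:factor}
\E_\theta[\psi\mid\bs]=e^{-\gamma\sum_{j\le J}t_j^2/b_j^2}\,\E_\theta\bigl[e^{\mathrm i\sum_{k>J}t_ke_k}\mid\bs\bigr]+o_{L^1}(1).
\end{equation}
By the chi-squared central limit theorem, all the $e_j$ and $\zeta$ have independent normal limits, with variances $2(1+\rho_j)^2$ and $2\gamma$. The variables $\bm\xi$ and $\zeta$ are functions of $\bs$, and $e_j=\xi_j+\chi_j$ for $j\le J$. Dividing the joint characteristic function of $(\mathbf e,\zeta)$ by the Gaussian factor in~\eqref{eq:factor} gives that of $(\bm\xi,(e_j)_{j>J},\zeta)$. This proves (a).

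(b) Write $\iota_\theta=H-F$, where $F=\log\int e^H\,d\bR$. Then $\nabla_\X H=\X\bB$ and, by sign symmetry of the eigenvectors,
\[
\nabla_\X F=\X\sum_l\E_\theta[\bu_l'\bB\bu_l\mid\bs]\,\bu_l\bu_l' .
\]
Both gradients have squared norm at most $\bar JNs_1$. The Poincar\'e inequality gives $\E_\theta Y^2\le C$ for every $\theta$.

Put $\beta_l=b_lc^2(\rho_l)$ for $l\le J$ and $\beta_l=0$ otherwise. The gradient of $Ns_l/2$ is $\X\bu_l\bu_l'$. By the Poincar\'e and Jensen inequalities,
\[
\operatorname{Var}_\theta\Bigl(F-\frac N2\sum_{l\le J}\beta_ls_l\Bigr)\le CN\,\E_\theta\Bigl[s_1\sum_l(\bu_l'\bB\bu_l-\beta_l)^2\Bigr].
\]
The right side is $o(N)$ by Lemma~\ref{lem:typ} and $\sum_l\bu_l'\bB\bu_l\le\bar J$. Since $\E_\theta e_j=0$ and $\E_\theta\xi_j\to0$, we get $Y=\frac12\sum_jb_je_j-\frac12\sum_{j\le J}\beta_j\xi_j+o_p(1)$, which is (b).
\end{proof}

Using $1-c^2(\rho)=\gamma(1+\rho)/\{\rho(\rho+\gamma)\}$, Lemma~\ref{lem:clt} shows that $(\xi_1,\ldots,\xi_J,\zeta,Y)$ converges to the centred normal law $\mathcal N_a$ with
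\begin{equation}\label{eq:cov}
\operatorname{Var}\xi_j=2(1+\rho_j)^2\kappa(\rho_j),\quad \operatorname{Var}\zeta=2\gamma,\quad
\operatorname{Var}Y=V(a),\quad\operatorname{Cov}(\xi_j,Y)=\kappa(\rho_j)h_j,
\end{equation}
and all other covariances zero. For a given $J$, these formulas define $\mathcal N_a$ continuously on $\{\rho_J>\sqrt\gamma\}$. We write $\mathcal N_a[\cdot]$ for its expectation.

\subsection{A local limit theorem}
The passage from a Fisher information bound to a local limit theorem is classical~\cite{Shimizu}. Here it is applied conditionally on $\bs$.

\begin{lem}\label{lem:local}
Fix $\delta>0$ and let $\rho_1\ge\delta$. Under $\Pp_\theta$, $Y$ has a conditional density $f_\theta(y\mid\bs)$ satisfying
\begin{equation}\label{eq:holder}
f_\theta(y\mid\bs)\le\mathcal F^{1/2},\qquad
|f_\theta(y\mid\bs)-f_\theta(\tilde y\mid\bs)|\le\mathcal F^{3/4}|y-\tilde y|^{1/2},
\end{equation}
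where $\mathcal F=\mathcal F_\theta(\bs)$ and $\E_\theta\mathcal F\le C_\delta$. If also $a_N\to a$ with $a$ simple, then for bounded Lipschitz $G$, uniformly in $y$,
\begin{equation}\label{eq:llt}
\E_{\theta_N}[G(\bm\xi,\zeta)f_{\theta_N}(y\mid\bs)]\to\frac{e^{-y^2/\{2V(a)\}}}{\sqrt{2\pi V(a)}}\,\mathcal N_a[G\mid Y=y].
\end{equation}
\end{lem}

\begin{proof}
Work in the population eigenbasis. Let $l,k$ range over the $n=K-\bar J$ indices above $\bar J$, and let $\partial_l$ generate rotation of $\bS$ in the $(1,l)$ plane. Then
\[
\partial_lH=Nb_1S_{1l},\qquad\partial_lS_{1k}=S_{lk}-\delta_{lk}S_{11}.
\]
Put $Q=\sum_lS_{1l}^2$. It is distributed as $(1+\rho_1)\chi_N^2\chi_n^2/N^2$ with independent chi-squared factors, so $1/Q$ has bounded moments of each fixed order.

Given $\bs$, $Y-H/\sqrt N$ is constant. Integration by parts along $\sum_l(S_{1l}/Q)\partial_l$ therefore gives
\[
b_1\sqrt N\,\E_\theta[\psi'(Y)\mid\bs]=-\E_\theta[\psi(Y)W\mid\bs],\qquad
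W=\frac{\sum_lS_{ll}-nS_{11}+Nb_1Q}{Q}-\frac{\sum_lS_{1l}\partial_lQ}{Q^2}.
\]
This is justified by using $Q+\epsilon$ in the vector field and letting $\epsilon\downarrow0$. The second fraction is at most $2s_1/Q$ in absolute value. The first numerator has mean $n-n(1+\rho_1)+n\rho_1=0$ and is $O(\sqrt N)$ in $L^4$, by chi-squared moment bounds. Thus $\E_\theta W^2\le CN$.

It follows that $Y$ has an absolutely continuous conditional density $f$, whose Fisher information satisfies $\mathcal F=\int f'^2/f\le\E_\theta[W^2\mid\bs]/(b_1^2N)$. The Cauchy--Schwarz inequality gives $\int_A|f'|\le(\mathcal F\int_Af)^{1/2}$ for every interval $A$, which implies~\eqref{eq:holder}.

By~\eqref{eq:holder}, the left sides of~\eqref{eq:llt} are uniformly equicontinuous in $y$. After convolution with any fixed Gaussian kernel, the convergence is uniform by Lemma~\ref{lem:clt}. Letting the kernel width tend to zero proves~\eqref{eq:llt}.
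\end{proof}

\subsection{The posterior}
\begin{lem}\label{lem:post}
Let $J\ge1$, and let $\mathcal S$ be a compact subset of $\{\rho_1>\cdots>\rho_J>\sqrt\gamma,\ \rho_{J+1}=0\}$ with $w(\mathcal S)>0$. For bounded Lipschitz $G$, with the statistics evaluated at the true parameter,
\[
\E\bigl[\mathbf 1_{\mathcal S}(a)\{G(\bm\xi,\zeta,Y)-\mathcal N_a[G]\}\mid\X\bigr]\to0\quad\text{in }L^1 .
\]
\end{lem}

\begin{proof}
The $L^1$ norm equals $w(\mathcal S)$ times the same norm for the prior conditioned on $\mathcal S$. We may therefore assume $w(\mathcal S)=1$. By Lemma~\ref{lem:typ}, $a$ is then consistently estimated from $\bs$.

For $\bm\lambda\in\mathbb R^{J+1}$, obtain $\theta^\lambda$ from $\theta$ by multiplying $\tau$ by $1+\sqrt{2/\gamma}\,\lambda_0/N$ and $1+\rho_j$ by $1+\sqrt{2/N}\,\lambda_j$, $j\le J$. Because $w$ has a density, this changes the prior by $o(1)$ in total variation. Hence $\E[p_{\theta^\lambda}/p_\theta\mid\X]\to1$ in $L^1$. Expanding the Gaussian likelihood gives
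\[
p_{\theta^\lambda}/p_\theta=e^{\bm\lambda'\mathbf T-|\bm\lambda|^2/2}+o_p(1),\qquad
\mathbf T=\Bigl(\frac\zeta{\sqrt{2\gamma}},\Bigl(\frac{e_j}{\sqrt2(1+\rho_j)}\Bigr)_{j\le J}\Bigr).
\]
The likelihood ratio and the exponential both have bounded second moments, by the chi-squared moment generating function. The error is therefore $o(1)$ in $L^1$. So the conditional moment generating function of $\mathbf T$ given $\X$ tends in probability to $e^{|\bm\lambda|^2/2}$. Passing to almost surely convergent subsequences for rational $\bm\lambda$ shows that the conditional law of $\mathbf T$ tends to the standard normal law in probability.

By invariance, conditioning these statistics on $\X$ is the same as conditioning on $\bs$. Let $\phi_a$ be the limiting characteristic function of $\bm\chi$. Condition first on $(a,\bs)$ and use Lemma~\ref{lem:clt}(a), dominated convergence in $a$, and consistent estimation of $a$. This gives
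\[
\E[e^{\mathrm i(\mathbf t'\bm\xi+\tilde{\mathbf t}'\bm\chi+t_0\zeta)}\mid\bs]
=\frac{\phi_a(\tilde{\mathbf t})}{\phi_a(\mathbf t)}\,\E[e^{\mathrm i\{\mathbf t'(\bm\xi+\bm\chi)+t_0\zeta\}}\mid\bs]+o_p(1).
\]
The last expectation is determined by the limit for $\mathbf T$. Thus the conditional law of $(\bm\xi,\bm\chi,\zeta)$ has the limit in Lemma~\ref{lem:clt}(a), and Lemma~\ref{lem:clt}(b) completes the proof.
\end{proof}

\section{Bounds for two-part codes}\label{app:codes}

Define the \emph{scores} $L_i=\log(q_ip_{\theta_i}/m)$ and $L^*=\max_iL_i$, so that $\Delta(\mathcal C)=-\E L^*$. As is usual for two-part codes~\cite{BC}, we use the change of measure
\begin{equation}\label{eq:change}
\E\sum_iF_i(\X)=\sum_iq_i\E_{\theta_i}[e^{-L_i}F_i(\X)],\qquad F_i\ge0 .
\end{equation}
In particular $\E\sum_ie^{L_i}\le1$. The maximum is therefore attained almost surely, and $\Pp(L^*>u)\le e^{-u}$.

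Put $d_a(\bs)=\log(\bar p_a/m)$ and $\Gamma=\sup_ad_a\ge0$. Then
\begin{equation}\label{eq:prior}
\Pp_\theta(d_a<-u)\le e^{-u},\qquad\E\Gamma^2\le C\log^2N .
\end{equation}
The first bound is Markov's inequality. For the second, $d_a$ is $CN^2(1+s_1)$-Lipschitz in $a$. Take an $N^{-2}$-net of $\mathcal A$ with at most $N^C$ points, and use $\Pp(d_{a_0}>u)\le e^{-u}$ at each net point $a_0$.

\subsection{A random code}
The construction is a Poisson codebook, as in~\cite{LEG}, with randomised weights. Euler's constant enters as it does in Zador's random quantisers~\cite{Zador}. A $\frac12\log N$ redundancy for channel simulation with i.i.d.\ inputs appears in~\cite{SW}.

\begin{lem}\label{lem:random}
Fix $\beta>0$ and a measurable $\omega:\mathcal A\to(0,\infty)$ bounded away from zero and infinity. Let $\varphi(y)=\frac\beta2e^{-\beta|y|}$ and
\[
Z(\X)=\E[\omega(a)\varphi(Y_\theta+d_a/\sqrt N)\mid\X].
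\]
Then $\log Z$ is bounded in $L^2$. There is a random family of weighted assertions, independent of $(\theta,\X)$, with expected total weight $\int\omega\,dw$ and best score
\[
L^\sharp\ge-\tfrac12\log N+\log Z+\mathsf G-o_{L^1}(1),
\]
where $\mathsf G$ is standard Gumbel and independent of $\X$.
\end{lem}

\begin{proof}
Put $\tilde Y=Y_\theta+d_a/\sqrt N$, which is bounded in $L^2$ by Lemma~\ref{lem:clt} and~\eqref{eq:prior}. Jensen's inequality gives $-C-\beta\E[|\tilde Y|\mid\X]\le\log Z\le C$. This proves the first claim.

Take a Poisson process of pairs $(\theta,t)$ with intensity
\[
\omega(a)\,e^tN^{-1/2}\varphi\bigl(\{t-\bar\iota(a)\}/\sqrt N\bigr)\,\pi(d\theta)\,dt,
\]
and give $\theta$ the weight $e^{-t}$. The expected total weight is $\int\omega\,dw$. Given $\X$, the scores form a Poisson process whose intensity at $x$ is
\[
e^{-x}N^{-1/2}\E[\omega(a)\varphi(\tilde Y-x/\sqrt N)\mid\X]\ \ge\ ZN^{-1/2}e^{-x-\epsilon|x|},\qquad\epsilon=\beta/\sqrt N .
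\]
Its tail intensity $\Lambda(x)$ is finite, continuous and at least $ZN^{-1/2}e^{-x-\epsilon|x|-\epsilon}$. Hence $\mathsf G=-\log\Lambda(L^\sharp)$ is standard Gumbel given $\X$, and
\[
L^\sharp+\epsilon|L^\sharp|\ge M:=\mathsf G+\log Z-\tfrac12\log N-\epsilon .
\]
For $\epsilon\le1/2$ this implies $L^\sharp\ge M-2\epsilon|M|$, and $\epsilon\E|M|\to0$.
\end{proof}

A family of total weight $W$ becomes a code after division by $W$. This costs $\E\log W\le\E W-1$ on average. Taking $\omega=1$ gives
\begin{equation}\label{eq:crude}
\Delta_N\le\tfrac12\log N+C .
\end{equation}

\subsection{Rare Gaussian half-spaces}
The next lemma is a one-sided counterpart of \v Sid\'ak's inequality~\cite{Sidak}. Correlation inequalities under a centring condition appear in~\cite{SzW,NT}, and centring by an exponential tilt is used in~\cite{Mulgund}. We give a direct proof of the form needed here. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

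\begin{lem}\label{lem:gauss}
For each $\epsilon>0$ there is $t_0$ such that, for jointly Gaussian standard normal variables $G_1,\ldots,G_n$ with any correlations, and all $t_i\ge t_0$,
\[
\Pp(G_i\le t_i\text{ for all }i)\ge\exp\Bigl\{-(1+\epsilon)\sum_i\Pp(G_i>t_i)\Bigr\}.
\]
\end{lem}

\begin{proof}
Write $G_i=\mathbf v_i'\mathbf g$, with $\mathbf g$ standard normal and $\mathbf v_i$ unit vectors. After discarding redundant constraints, the $\mathbf v_i$ are distinct. Define
\[
\Psi(\mathbf t)=\min_{\bm\beta}\log\E\bigl[e^{\bm\beta'\mathbf g}\mathbf 1\{G_i\le t_i\text{ for all }i\}\bigr].
\]
Taking $\bm\beta=\mathbf 0$ shows that the required probability is at least $e^{\Psi(\mathbf t)}$. Restricting to a centred ball and using Jensen's inequality shows that $\Psi(\mathbf t+x\mathbf 1)\to0$ as $x\to\infty$.

The origin is interior to the polyhedron, so the objective is strictly convex and coercive. Its unique minimiser defines a tilted law on the polyhedron with mean zero. The objective is continuously differentiable in $(\mathbf t,\bm\beta)$. By the envelope theorem, $\partial\Psi/\partial t_i$ is the density of $G_i$ under the tilted law at $t_i$, taken as a left limit. By Pr\'ekopa's theorem on log-concave marginals, this density is $\phi k$ on $(-\infty,t_i]$, with $k$ log-concave.

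For large $t$, the equation $\alpha=\phi(t-\alpha)/\Phi(t-\alpha)$ has a solution $\alpha(t)\in(0,2\phi(t))$, and then $\alpha(t)/\phi(t)\to1$. Let $\phi k_0$ be the density of $\mathcal N(\alpha(t_i),1)$ conditioned on $(-\infty,t_i]$. It has mean zero and takes the value $\alpha(t_i)$ at $t_i$, and $\log k_0$ is affine.

Suppose $k(t_i)>k_0(t_i)$. By concavity of $\log(k/k_0)$, the set $\{k>k_0\}$ is an interval ending at $t_i$. Its left endpoint $y_0$ is finite because the masses are equal. Then $\int(y-y_0)(k-k_0)\phi\,dy>0$, which contradicts the equality of masses and means. Thus $\partial\Psi/\partial t_i\le\alpha(t_i)\le(1+\epsilon)\phi(t_i)$. Integrate along $\mathbf t+x\mathbf 1$, $x\ge0$.
\end{proof}

\subsection{A converse for arbitrary codes}
For an assertion with nonzero leading ratio, define
\[
y_i=-\frac{\log q_i+\bar\iota(a_i)}{\sqrt N},\qquad z_i(\bs)=q_ie^{d_{a_i}}f_{\theta_i}(y_i\mid\bs),
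\]
so that $L_i=\sqrt N(Y_{\theta_i}-y_i)+d_{a_i}$.

\begin{proposition}\label{prop:conv}
Fix $\delta>0$. For any sequence of codes, let $\mathcal I$ be a set of assertions with leading ratio at least $\delta$.

(a) For every real $u$, $\sum_{i\in\mathcal I}\Pp(L_i>u-\frac12\log N)\le C_\delta e^{-u}$.

(b) For functions $u_i(\bs)$ bounded uniformly in $i$ and $N$,
\[
\Pp\bigl(L_i\le u_i-\tfrac12\log N\text{ for all }i\in\mathcal I\bigm|\bs\bigr)\ge\exp\Bigl(-\sum_{i\in\mathcal I}e^{-u_i}z_i\Bigr)-o_{L^1}(1).
\]
\end{proposition}

The proof of (b) uses a perturbation that preserves the law of the scores, in the spirit of~\cite{RA}.

\begin{proof}
All indices below lie in $\mathcal I$. Put $t_i=u_i-\frac12\log N$.

\emph{First moments.} Changing measure on the orbit gives
\begin{equation}\label{eq:intensity}
\Pp(L_i>t_i\mid\bs)=e^{-u_i}q_ie^{d_{a_i}}\int_0^\infty e^{-x}f_{\theta_i}\Bigl(y_i+\frac{t_i+x-d_{a_i}}{\sqrt N}\Bigm|\bs\Bigr)dx .
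\end{equation}
The factor $e^{d_{a_i}}$ converts the law of $\bs$ under $\Pp$ into its law under $\Pp_{\theta_i}$. Part (a) follows from~\eqref{eq:holder}.

On $\{\Gamma\le\log^2N\}$ we have $|d_{a_i}|\le\log^2N$, except with $\Pp_{\theta_i}$-probability at most $e^{-\log^2N}$, by~\eqref{eq:prior}. The two bounds in~\eqref{eq:holder} and $\sum q_i\le1$ then give
\begin{equation}\label{eq:approx}
\E\Bigl[\mathbf 1\{\Gamma\le\log^2N\}\sum_i\bigl|\Pp(L_i>t_i\mid\bs)-e^{-u_i}z_i\bigr|\Bigr]\to0 .
\end{equation}
Also $\Pp(\Gamma>\log^2N)\to0$.

\emph{A good event.} Put $T=N^{1/20}$, $\bS_0=\bS-(\tr\bS/K)\bI$ and $\mathcal H=\{i:L_i(\X)\ge-T^3\}$. Under $\Pp_\theta$, the statistic $\tr(\bB\bS_0)/\tau$ concentrates at $\sum_j\rho_jb_j$ with exponential tails. So, for some $c_1=c_1(\delta)>0$, we have $\Pp_{\theta_i}\{\tr(\bB_i\bS_0)/\tau_i<c_1\}\le e^{-cN}$. By~\eqref{eq:change}, the event
\[
\mathcal G=\Bigl\{s_1\le C_0,\quad\sum_ie^{L_i}\le N,\quad\tr(\bB_i\bS_0)/\tau_i\ge c_1\text{ for all }i\in\mathcal H\Bigr\}
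\]
has probability tending to one. On $\mathcal G$ we have $|\mathcal H|\le Ne^{T^3}$.

\emph{A small rotation.} Let $\bA$ be an independent skew-symmetric matrix with independent $\mathcal N(0,1/K)$ entries above the diagonal. Put $\tilde\X=\X\exp(T\bA/\sqrt N)$. It has the same spectrum as $\X$ and the same conditional law given $\bs$. Fix $\X\in\mathcal G$ and write $\Pp_A,\E_A$ for integration over $\bA$. Since $m(\tilde\X)=m(\X)$, Taylor's formula gives
\[
L_i(\tilde\X)-L_i(\X)=G_i+Q_i+O(T^3N^{-1/2}\|\bA\|^3),
\]
where, with $[\cdot,\cdot]$ the commutator,
\[
G_i=\frac{T\sqrt N}{2\tau_i}\tr(\bB_i[\bS,\bA]),\qquad Q_i=\frac{T^2}{4\tau_i}\tr(\bB_i[[\bS,\bA],\bA]).
\]
The $G_i$ are centred and jointly Gaussian, with variances at most $CT^2$. From $\E_A(\bA\mathbf M\bA)=\{\mathbf M-(\tr\mathbf M)\bI\}/K$ for symmetric $\mathbf M$, we get $\E_A[[\bS,\bA],\bA]=-2\bS_0$. Hence $|\E_AQ_i|\le CT^2$ for all $i$, and $\E_AQ_i\le-c_1T^2/2$ for $i\in\mathcal H$.

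\emph{Assertions outside $\mathcal H$.} The exponential map is $1$-Lipschitz on skew-symmetric matrices in Frobenius norm. So $L_i(\tilde\X)-L_i(\X)$ is $CT$-Lipschitz in the standardised entries of $\bA$, and its mean is $O(T^2)$. Its exponential moment of order two is therefore at most $e^{CT^2}$. Thus
\[
\sum_{i\notin\mathcal H}\Pp_A\{L_i(\tilde\X)>t_i\}\le\sum_{i\notin\mathcal H}e^{2L_i(\X)-2t_i+CT^2}\le CN^2e^{-T^3+CT^2}\to0 .
\]

\emph{Assertions in $\mathcal H$.} In the standardised entries of $\bA$, the quadratic form $Q_i$ has operator norm at most $CT^2/K$. Its rank is at most $2\bar JK$, since it depends only on $\bA\bR_i$ and $\bA\bS\bR_i$. Put $\epsilon_N=N^{-1/10}$ and $\tilde L_i=L_i(\X)+\E_AQ_i+G_i$. The Hanson--Wright inequality and $\Pp_A(\|\bA\|>C)\le e^{-cN}$ give
\[
\sum_{i\in\mathcal H}\Pp_A\{|L_i(\tilde\X)-\tilde L_i|>\epsilon_N\}\le CNe^{T^3}e^{-cN^{3/5}}\to0 .
\]
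For $i\in\mathcal H$, the level $t_i-\epsilon_N$ exceeds the mean of $\tilde L_i$ by at least $cT^2$, because $L_i(\X)\le\log N$. The standard deviation is at most $CT$. Lemma~\ref{lem:gauss} therefore applies with $\epsilon\to0$, after dropping indices of zero variance.

Note that $e^{-(1+\epsilon)x}-e^{-x}\to0$ uniformly in $x\ge0$. Combining the last two displays with Lemma~\ref{lem:gauss}, we obtain, uniformly on $\mathcal G$,
\[
\Pp_A\{L_i(\tilde\X)\le t_i\text{ for all }i\}\ge\exp\Bigl[-\sum_i\Pp_A\{L_i(\tilde\X)>t_i-2\epsilon_N\}\Bigr]-o(1).
\]
Average over $\X$ given $\bs$ and apply Jensen's inequality:
\[
\Pp(L_i\le t_i\text{ for all }i\mid\bs)\ge\exp\Bigl\{-\sum_i\Pp(L_i>t_i-2\epsilon_N\mid\bs)\Bigr\}-\Pp(\mathcal G^c\mid\bs)-o(1).
\]
Finally, apply~\eqref{eq:approx} with $u_i-2\epsilon_N$ in place of $u_i$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:first}}

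\emph{Parts (i) and (ii).} By~\eqref{eq:crude} and $\E(L^*)_+\le1$, we have $\Pp(L^*<-\log^2N)\to0$. By~\eqref{eq:change} and Lemma~\ref{lem:typ}(a),
\begin{equation}\label{eq:transfer}
\Pp\{D(\widehat\theta,\X)>\delta,\ L^*\ge-\log^2N\}\le e^{\log^2N-c_\delta N}.
\end{equation}
Thus $D(\widehat\theta,\X)$ and $D(\theta,\X)$ both tend to zero in probability. Since $\bar s$ is constant on $[0,\sqrt\gamma]$ and strictly increasing beyond it, $\widehat a^\circ-a^\circ\to0$. This is (i). Lemma~\ref{lem:typ}(b) gives the first limit in (ii), and the same limit with $\br_j$ in place of $\widehat\br_j$.

Next write $\widehat\br_j'\br_k=\sum_l(\widehat\br_j'\bu_l)(\bu_l'\br_k)$. Given $(\X,a)$, the law of $\bR$ is invariant under each reflection $\bI-2\bu_l\bu_l'$. The terms of the sum are therefore orthogonal in $L^2$. The part with $l>J_+$ has second moment at most $\E\max_{l>J_+}(\bu_l'\br_k)^2\to0$. The remaining terms give the second limit in (ii).

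\emph{Upper bound in (iv).} For $\rho_1<\sqrt\gamma$, the law $\bar p_a$ is contiguous to the spherical law $p_{\tau\bI}$. We recall the second-moment argument~\cite{PWBM}. Add the components one at a time, conditioning on the earlier directions. Each step is a rank-one model in dimension $n=K-O(1)$. With $B\sim\mathrm{Beta}(\frac12,\frac{n-1}2)$, its likelihood ratio has second moment
\[
\E(1-\rho^2B)^{-N/2}\le\E(1-B)^{-N\rho^2/2}\to(1-\rho^2/\gamma)^{-1/2}.
\]
Contiguity is transitive, which proves the claim.

Let $m_0$ be the uniform mixture of $p_{\tau\bI}$ over $[\tau_-,\tau_+]$. Events of vanishing $m_0$-probability have, along a subsequence, vanishing $p_{\tau\bI}$-probability for almost every $\tau$. Since $\tau$ has a prior density and $w(\rho_1=\sqrt\gamma)=0$, their intersections with $\{J_+=0\}$ have vanishing $\Pp$-probability. Markov's inequality under $m_0$ now gives $m/m_0=O_p(1)$ on $\{J_+=0\}$.

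Put $t=\tr\bS/K$, which lies in $[\tau_-,\tau_+]$ with probability tending to one. Then $\log(p_{t\bI}/p_{\tau\bI})$ lies between $cN^2(\tau-t)^2$ and $CN^2(\tau-t)^2$. Spherical assertions on a grid of spacing $1/N$, with equal weights, consequently satisfy $\max_iq_ip_{\theta_i}\ge cm_0$. Their best score exceeds $-\log\log N$ with probability at least $\Pp(J_+=0)-o(1)$. Merge them with the family of Lemma~\ref{lem:random} for $\omega=1$, and use that family on the complementary event. This gives
\[
\Delta_N\le\tfrac12\Pp(J_+\ge1)\log N+o(\log N).
\]

\emph{Lower bound and (iii).} Fix $0<\delta<\sqrt\gamma$. Proposition~\ref{prop:conv}(a) and $\E(L^*)_+\le1$ give
\[
\Delta(\mathcal C_N)\ge\tfrac12\Pp(\widehat\rho_1\ge\delta)\log N-C_\delta .
\]
By (i), $\Pp(\widehat\rho_1\ge\delta)=\Pp(J_+\ge1)+\Pp(\widehat\rho_1\ge\delta,J_+=0)+o(1)$. Comparison with the upper bound proves (iii) and (iv). \hfill$\square$

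\subsection{Proof of Theorems~\ref{thm:length} and~\ref{thm:clt}}

\emph{Localisation.} Since $J$ is resolved, $\{J_+=J\}$ is, up to a null set, an increasing union of compact sets $\mathcal S$ as in Lemma~\ref{lem:post}. It suffices to prove the conditional limits given $a\in\mathcal S$. Put $p=w(\mathcal S)>0$ and $\mathcal S^\circ=\{a^\circ:a\in\mathcal S\}$. Again because $J$ is resolved, $a\in\mathcal S$ and $a^\circ\in\mathcal S^\circ$ are almost surely equivalent.

By Theorem~\ref{thm:first}, choose $\delta_N\to0$ with $\Pp(|\widehat a^\circ-a^\circ|>\delta_N)\to0$. Let $\hat\imath$ be the selected index, and put
\[
\mathcal I=\{i:\operatorname{dist}(a_i^\circ,\mathcal S^\circ)\le\delta_N\},\qquad E=\{\hat\imath\in\mathcal I\}.
\]
The events $E$ and $\{a\in\mathcal S\}$ differ by probability $o(1)$. Passing to a subsequence, assume that $\sum_{i\in\mathcal I}q_i\to q$.

Let $V_J(a)=\sum_{j\le J}v(\rho_j)$. Define $\tilde V(\bs)$ by substituting $\bar s^{-1}(Ks_j/\tr\bS)$ for $\rho_j$ in $V_J$, with the inverse set to $\sqrt\gamma$ at or below the bulk edge, and clipping the result to $[\min_{\mathcal S}V,\max_{\mathcal S}V]$. By Lemma~\ref{lem:typ}, $\tilde V-V(a)\to0$ in probability on $\{a\in\mathcal S\}$. Likewise, $\tilde V-V_J(a_i)\to0$ in $\Pp_{\theta_i}$-probability, uniformly over $\mathcal I$. Set
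\[
U=L^*+\tfrac12\log(2\pi N\tilde V).
\]
By Proposition~\ref{prop:conv}(a), $U_+\mathbf 1_E$ is uniformly integrable.

\emph{Replacing part of the code.} Delete the assertions in $\mathcal I$ and insert the family of Lemma~\ref{lem:random} with $\omega=\mathbf 1_{\mathcal S}+\epsilon$. The new best score is at least $L^*$ on $E^c$ and at least $L^\sharp$ on $E$. Normalisation costs at most $p+\epsilon-q+o(1)$ on average. Since the original sequence is SMML,
\[
\E[L^*;E]\ge\E[L^\sharp;E]-(p+\epsilon-q)-o(1).
\]
The variable $\mathbf 1_{\mathcal S}(a)\mathcal N_a[\varphi(Y)]$ is almost surely a bounded function of the consistently estimable $a^\circ$. It therefore differs from its conditional expectation given $\X$ by $o_p(1)$. By Lemma~\ref{lem:post} and~\eqref{eq:prior}, $Z\ge\mathcal N_a[\varphi(Y)]-o_p(1)$ on $\{a\in\mathcal S\}$.

As $\beta\to\infty$, $\mathcal N_a[\varphi(Y)]\to\{2\pi V(a)\}^{-1/2}$ uniformly on $\mathcal S$. Use the $L^2$ bound on $\log Z$ to let $N\to\infty$, and then let $\beta\to\infty$ and $\epsilon\downarrow0$. The result is
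\begin{equation}\label{eq:lower}
\liminf\E[U;E]\ge p\gE+q-p .
\end{equation}

\emph{A converse with rewards.} Let $g_i(\bs)$, $i\in\mathcal I$, be uniformly bounded, and define
\[
\lambda(g)=\limsup_N\ \sup_{i\in\mathcal I}\E_{\theta_i}\bigl[(2\pi\tilde V)^{1/2}e^{g_i}f_{\theta_i}(y_i\mid\bs)\bigr].
\]
Apply Proposition~\ref{prop:conv}(b) with $u_i=u-g_i-\frac12\log(2\pi\tilde V)$. Here $\E\sum_ie^{-u_i}z_i\le e^{-u}q\lambda(g)+o(1)$. Given $\bs$, the scores are independent of $a$. Jensen's inequality conditionally on $a\in\mathcal S$ therefore gives
\begin{equation}\label{eq:tail}
\limsup\Pp(U+g_{\hat\imath}>u,\ E)\le p\bigl[1-\exp\{-e^{-u}q\lambda(g)/p\}\bigr].
\end{equation}
Uniform integrability of the positive part and Fatou's lemma for the negative part yield
\begin{equation}\label{eq:upper}
\limsup\E[U+g_{\hat\imath};E]\le p\gE+p\log\{q\lambda(g)/p\}.
\end{equation}
Subtract~\eqref{eq:lower} and use $p\log(q/p)\le q-p$ to obtain
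\begin{equation}\label{eq:key}
\limsup\E[g_{\hat\imath}\mid E]\le\log\lambda(g).
\end{equation}

To evaluate $\lambda$, note that every limit point of spectra from $\mathcal I$ is simple and has exactly $J$ supercritical ratios. Apply Lemma~\ref{lem:local} along convergent subsequences, using~\eqref{eq:holder} to replace $\tilde V$ by $V_J(a_i)$. For bounded Lipschitz $G$, uniformly over $\mathcal I$,
\begin{equation}\label{eq:eval}
\E_{\theta_i}\bigl[(2\pi\tilde V)^{1/2}G(a_i,\bm\xi,\zeta)f_{\theta_i}(y_i\mid\bs)\bigr]=e^{-k_i}\mathcal N_{a_i}[G\mid Y=y_i]+o(1),
\end{equation}
where $\bm\xi,\zeta$ are evaluated at $a_i$ and
\[
k_i=\frac12\log\frac{V(a_i)}{V_J(a_i)}+\frac{y_i^2}{2V(a_i)}\ge0 .
\]
We now make three choices of reward.

\emph{The message length.} Take $g=0$, so that $\lambda\le1$. Then~\eqref{eq:lower} and~\eqref{eq:upper} force $q=p$ and $\E[U\mid E]\to\gE$. The conditional laws of $U$ are thus tight. By~\eqref{eq:tail}, each limit point is stochastically at most $\mathsf G$. Its mean is at least $\gE$, by uniform integrability of $U_+\mathbf 1_E$ and Fatou's lemma. It therefore has the law of $\mathsf G$. This proves the first assertion of Theorem~\ref{thm:length}.

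\emph{The latent dimension.} Take $g_i=\min(1,k_i)$. Again $\lambda\le1$, so~\eqref{eq:key} gives $k_{\hat\imath}\to0$ in probability on $E$. Hence $y_{\hat\imath}\to0$ and $\sum_{j>J}v(\widehat\rho_j)\to0$. It follows that $\widehat\rho_j\to0$ for $j>J$, and so $\widehat a-a\to0$.

\emph{The limiting distribution.} For a Lipschitz $G$ with $|G|\le1$ and real $t$, take
\[
g_i=t\{G(a_i,\bm\xi,\zeta)-\mathcal N_{a_i}[G\mid Y=y_i]\}.
\]
By~\eqref{eq:eval} and Hoeffding's lemma, $\lambda(g)\le e^{t^2/2}$. Divide~\eqref{eq:key} by $|t|$ and let $t\to0$ from both sides. With $\widehat{\bm\xi},\widehat\zeta$ denoting the statistics evaluated at $\widehat a$, this gives
\[
\E\bigl[G(\widehat a,\widehat{\bm\xi},\widehat\zeta)-\mathcal N_{\widehat a}[G\mid Y=y_{\hat\imath}]\bigm|E\bigr]\to0 .
\]
So, jointly with $a$, the pair $(\widehat{\bm\xi},\widehat\zeta)$ has the limiting law $\mathcal N_a(\cdot\mid Y=0)$. This pair and $\widehat a$ are functions of $\X$. By Lemma~\ref{lem:post}, the pair $(\bm\xi,\zeta)$ at the true parameter is asymptotically independent of it given $a$, with law $\mathcal N_a$.

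The definitions of these statistics and $\widehat a-a\to0$ give, in turn,
\begin{align*}
\zeta-\widehat\zeta&=\{\gamma+o_p(1)\}\,N(\widehat\tau/\tau-1)+o_p(1),\\
\xi_j-\widehat\xi_j&=\{\kappa(\rho_j)+o_p(1)\}\sqrt N(\widehat\rho_j-\rho_j)+o_p(1).
\end{align*}
By~\eqref{eq:cov}, the vector $(\xi_j/\kappa(\rho_j))_{j\le J}$ has covariance $\bm\Omega$ under $\mathcal N_a$, and covariance $\bm\Omega-\mathbf h\mathbf h'/V$ given $Y=0$. Under both laws $\zeta$ is independent of this vector and has variance $2\gamma$. Adding the two covariances proves Theorem~\ref{thm:clt}.

\emph{The expected codelength.} Assume the hypotheses of~\eqref{eq:exact}, and put $U'=L^*+\frac12\log\{2\pi NV(a)\}$. Every value of $J_+$ with positive probability is resolved, so $U'\Rightarrow\mathsf G$. Also $V(a)$ is bounded away from zero and infinity.

On $\{\widehat\rho_1\ge\sqrt\gamma\}$, the variable $U'_+$ is uniformly integrable by Proposition~\ref{prop:conv}(a). If $\widehat\rho_1<\sqrt\gamma$, then $D(\theta,\X)$ or $D(\widehat\theta,\X)$ exceeds a fixed positive constant, because $\rho_1\ge\rho_{\min}$. By Lemma~\ref{lem:typ}(a) and~\eqref{eq:transfer}, $\Pp(\widehat\rho_1<\sqrt\gamma,\ U'>0)\le e^{-cN}$. Since $U'_+=O(\log N)$ in $L^2$, this event contributes $o(1)$. Hence $\limsup\E U'\le\gE$, which is the lower bound in~\eqref{eq:exact}.

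For the upper bound, Lemma~\ref{lem:random} with $\omega=1$ gives
\[
\Delta_N\le\tfrac12\log N-\E\log Z-\gE+o(1).
\]
The compact sets $\mathcal S$, over all $J$, exhaust the prior. So $Z\ge\mathcal N_a[\varphi(Y)]-o_p(1)$, as above. Use the $L^2$ bound on $\log Z$ to let $N\to\infty$, and then let $\beta\to\infty$. \hfill$\square$

\end{document}
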